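# How Much Correlation Can Coincident Anomaly Detection Tolerate?

Claude

*Autonomous unpublished manuscript*

## Abstract

Coincident anomaly detection (CoAD) trains two models, one per data input, by maximizing an unsupervised score $\hat F_\beta$. Its theory assumes that the inputs are independent during normal operation. We determine what happens when they instead have correlation $\rho$, in the Gaussian or, more generally, the hypercontractive sense, and the anomaly rate $\alpha$ is small. For fixed $\beta$ there is an all-or-nothing transition at $\rho=\log(1+\beta^{-2})/\log(1/\alpha)$. Below it the optimal models recover the anomalies, and above it a Gaussian nuisance drives their precision to zero. Shrinking $\beta$ with $\alpha$ lets the same objective tolerate constant correlation. If some high-recall pair of models has estimated false-positive rate $\alpha^\gamma$, CoAD succeeds whenever $\gamma>\max\{1+\rho,1/(1-\rho^2)\}$. For models of VC dimension $d$, it uses about $d\,\alpha^{-1/(1-\rho^2)}$ unlabeled examples. In the worst case, no unsupervised method improves either exponent.

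## 1 Introduction

Faults in large instruments are rare and seldom labeled, but they often leave traces in more than one group of sensors. Humble, Zhang, O'Shea, Darve and Ratner [1] turned this observation into a training method, CoAD. Two models inspect separate inputs $s$ and $q$, and an event is flagged when both fire. Their disagreements give an estimate $D$ of the false-positive rate, and hence a label-free version $\hat F_\beta$ of the $F_\beta$ score. The method has since been applied to tokamak data [2] and gravitational-wave searches [3].

The guarantee in [1] is that $\hat F_\beta\le F_\beta$ when $s$ and $q$ are independent given the label and the models are no worse than random. The authors observe that CoAD works beyond this assumption, but do not ask how far. The question is delicate because training searches for coincidences. If two subsystems share a small drift, flexible models can seek out its tails, where joint events are much more frequent than independence predicts.

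This work finds the exact limit for rare anomalies. It turns out to be controlled by $\beta$, which was introduced to balance precision against recall. With $\beta$ chosen appropriately, CoAD tolerates as much dependence as any unsupervised method can.

### 1.1 Contributions

We bound the dependence within the normal class only. Anomalies may have any dependence structure. Let
$$\theta(\rho)=\max\Big\{1+\rho,\ \frac1{1-\rho^2}\Big\}.$$

1. We prove a dimension-free bound showing that the false-positive rate is at most $D^{1/\theta(\rho)-o(1)}$, and that this exponent is sharp. The extremal models change shape at $\rho_\star=(\sqrt5-1)/2$ (Theorem 2.2).
2. We locate the transition between recovery and failure of $\hat F_\beta$, including its leading constant (Theorem 2.3).
3. We give matching upper and lower bounds showing that tuned CoAD is minimax optimal in both the required signal strength and the sample size, at the level of exponents. This holds for a general class of dependence models (Theorems 2.5 and 2.6).
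4. We show that the covariance and correlation objectives used in later applications can fail at polynomially small $\rho$ (Proposition 4.1).

## 2 Coincident Learning with Correlated Inputs

The pair $(s,q)$ has law $P=(1-\alpha)N+\alpha Q$, where $N$ describes normal operation and $Q$ describes anomalies. We write $Pf$ for an expectation under $P$. The models are measurable functions $f(s),g(q)\in[0,1]$, and are *categorical* if they take values in $\{0,1\}$. Put $\bar f=1-f$, $\mu_s=Pf$ and $\mu_q=Pg$. As in [1], a pair is *admissible* if $\mu_s,\mu_q\le1/2$. Proofs are in the Appendix.

### 2.1 CoAD Objective

The quantities defined in [1] are
$$J=P(fg),\qquad D=\frac{P(f\bar g)\,P(\bar fg)}{(1-\mu_s)(1-\mu_q)},\qquad \hat F_\beta=\frac{(1+\beta^2)(J-D)}{J+\alpha\beta^2}.$$
The unobserved false-positive rate is $u=N(fg)$, the recall is $R=Q(fg)$, and the precision is $\alpha R/J$. For example, if both models catch every anomaly and raise independent false alarms at rates $a$ and $b$, then $D=u=ab$.

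With $c=\alpha\beta^2$, we have
$$\hat F_\beta=(1+\beta^2)(1-\Lambda),\qquad \Lambda=\frac{D+c}{J+c}.$$
Thus CoAD minimizes $\Lambda$.

We measure dependence as follows, writing $\|\phi\|_p=(N\phi^p)^{1/p}$ for $p\neq0$.

**Definition 2.1.** For $0\le\rho<1$, the class $\mathcal H_\rho$ consists of the laws $N$ such that, for all positive $\phi(s),\psi(q)$ bounded away from $0$ and $\infty$,
$$N(\phi\psi)\le\|\phi\|_p\|\psi\|_r\quad\text{if } p,r\ge1,\ (p-1)(r-1)\ge\rho^2,\tag{1}$$
$$N(\phi\psi)\ge\|\phi\|_p\|\psi\|_r\quad\text{if } p,r\le1,\ (1-p)(1-r)\ge\rho^2.\tag{2}$$

By taking limits, a function with a positive exponent may be allowed to vanish. The case $\rho=0$ is independence.

Call a family of laws *closed* if it contains all product laws and is preserved by two operations: applying separate randomized maps to $s$ and $q$, and concatenating independent pairs. The class $\mathcal H_\rho$ is closed [6]. The first operation is handled by Jensen's inequality, and the second by applying (1) or (2) to one pair at a time.

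A standard Gaussian pair with correlation $\rho$ satisfies (1) by Nelson [4] and (2) by Borell [5]. Hence $\mathcal H_\rho$ contains all jointly Gaussian inputs with canonical correlations at most $\rho$, in any dimension and after any nonlinear processing of each input.

**Theorem 2.2.** *Let $N\in\mathcal H_\rho$ and $\alpha\le1/3$, and let $Q$ be arbitrary. Every admissible pair with $u>0$ satisfies*
$$D\ \ge\ (1-2\alpha)^2\,u^{\theta(\rho)}\exp\Big(-\frac{13\rho}{1-\rho}\sqrt{\log(1/u)}\Big).$$
*The exponent $\theta(\rho)$ cannot be lowered, even for scalar Gaussian inputs.*

The two terms in $\theta$ correspond to two ways of producing coincidences from normal data. In the *symmetric* construction, both models select a far tail, and $D\approx u^{1+\rho}$. In the *nested* construction, one model selects a far tail and the other selects a large set that almost always occurs along with it. One kind of disagreement then nearly vanishes, and $D\approx u^{1/(1-\rho^2)}$. The nested construction wins exactly when $\rho^2+\rho>1$, that is, when $\rho>\rho_\star$.

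### 2.2 Properties of CoAD

We now let $\alpha\to0$, allowing the laws and input spaces to vary with $\alpha$. A sequence of admissible pairs is *near-optimal* if $\Lambda\le(1+o(1))\inf\Lambda$, the infimum being over all admissible pairs. This includes exact maximizers of $\hat F_\beta$.

The data *contain a Gaussian nuisance of correlation $\rho$* if some functions $X(s),Y(q)$ form a standard Gaussian pair with correlation $\rho$ under $N$. When $\rho>\rho_\star$, we also require $(X,Y)$ to have that law under $Q$.

**Theorem 2.3.** *Let $N\in\mathcal H_\rho$, where $\rho\le\rho_0<1$ and $0<\beta\le\beta_0<\infty$ may vary with $\alpha$. Set*
$$T=\frac{(\theta(\rho)-1)\log(1/\alpha)}{\log(1+\beta^{-2})}.$$

*(a) Suppose $\limsup T<1$ and some admissible pair has $R\to1$ and $D=o(\alpha\beta^2)$. Then every near-optimal pair has precision and recall tending to $1$.*

*(b) Suppose $\liminf T>1$ and the data contain a Gaussian nuisance of correlation $\rho$. Then every near-optimal pair has precision tending to $0$.*

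Part (b) applies even if each input separates the anomalies perfectly. For fixed $\beta$, the critical correlation is
$$\rho_{\rm crit}\sim\frac{\log(1+\beta^{-2})}{\log(1/\alpha)}.$$
For fixed $\rho>0$, the critical setting is $\alpha\beta^2=\alpha^{\theta(\rho)+o(1)}$.

To compare CoAD with all other methods, we work with general closed families. A *table* is a law $M$ on $\{0,1\}^2$. Its marginals are $a=M_{10}+M_{11}$ and $b=M_{01}+M_{11}$, and we set $D(M)=M_{10}M_{01}/((1-a)(1-b))$.

**Definition 2.4.** A closed family $\mathcal N$ has *exponents* $(\theta,\nu)\in[1,\infty)^2$ if the following hold for every $\epsilon>0$.

- **(E1)** For some $C_\epsilon>0$, all tables in $\mathcal N$ with marginals at most $3/4$ satisfy $D(M)\ge C_\epsilon M_{11}^{\theta+\epsilon}$ and $\min(M_{10},M_{01})\ge C_\epsilon M_{11}^{\nu+\epsilon}$.
- **(E2)** Each of the inequalities $D(M)\le M_{11}^{\theta-\epsilon}$ and $\min(M_{10},M_{01})\le M_{11}^{\nu-\epsilon}$ holds for some tables in $\mathcal N$ with marginals at most $1/3$ and arbitrarily small $M_{11}>0$.

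For $0<\rho<1$, Lemmas A.1 and A.2 show that $\mathcal H_\rho$ has exponents
$$\theta=\theta(\rho),\qquad \nu=\frac1{1-\rho^2}.$$

In a *$(\gamma,d)$-task*, $N\in\mathcal N$ and $Q$ is arbitrary. The learner receives $\alpha$, $n$ independent unlabeled examples, and two countable classes of categorical models of VC dimension at most $d\ge1$. The classes contain an unknown *reference pair* with $\mu_s,\mu_q\le1/3$, $R\to1$ and $D\le\alpha^\gamma$. The exponent $\gamma$ is fixed, while $d$ may vary with $\alpha$. Empirical CoAD maximizes $\hat F_\beta$ over the two classes, using the sample both for the score and for admissibility.

**Theorem 2.5.** *Let $\mathcal N$ have exponents $(\theta,\nu)$. Fix $\theta<\zeta<\gamma$ and $\xi>\nu$. On any sequence of $(\gamma,d)$-tasks with $n\ge d\alpha^{-\xi}$, empirical CoAD with $\alpha\beta^2=\alpha^\zeta$ has precision and recall tending to $1$ in probability.*

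**Theorem 2.6.** *Let $\mathcal N$ have exponents $(\theta,\nu)$, and fix $\gamma>1$. Suppose that either*

*(a) $\gamma<\theta$, with $n$ arbitrary or $P$ known exactly, or*

*(b) $n\le d\alpha^{-\xi}$ for a fixed $1\le\xi<\nu$.*

*Then, along a sequence $\alpha\to0$, every learner has expected $F_1$ at most $2^{-d/3}+o(1)$ on some $(\gamma,d)$-task whose reference pair has $F_1\to1$. The learner may output any classifier $h(s,q)$. For $\mathcal H_\rho$, this holds for all small $\alpha$.*

The bounds match for a simple reason. Any normal table with $D(M)\ll M_{11}$ is exactly the table of a true anomaly observed through independent false alarms (Lemma A.3). Normal data that mislead CoAD can therefore be used to build tasks that mislead every method.

## 3 Related Work

### 3.1 Coincidence-based anomaly detection

The closest result is the bound $(1-\alpha)u\le D$ of [1], which assumes conditional independence. The recent application [3] still assumes independent backgrounds. In particle physics, the ABCD method estimates backgrounds from the same four cells, and its learned version trains the two classifiers to be independent [7]. Liang et al. [8] control false coincidences while allowing temporal dependence within a stream. We are not aware of an earlier guarantee for $\hat F_\beta$ under dependence between the inputs.

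Non-identifiability of mixtures observed through two coordinates is classical [9], as is splitting a table into an independent part and a remainder [10]. Lemma A.3 is such a splitting.

### 3.2 Multi-view learning and hypercontractivity

Co-training bounds error by disagreement under conditional independence [11, 12], weak dependence [13], or expansion [14, 15]. An expansion condition of the kind in [14], applied to $N$, bounds $u$ by a multiple of the *sum* of the disagreement rates. This says nothing about precision when either model alone raises far more false alarms than there are anomalies. Theorem 2.2 uses their *product* and remains informative in that regime.

Both exponents in $\theta$ have a history. The exponent $1+\rho$ governs common randomness extraction [16] and joint Gaussian tails [17]. The exponent $1/(1-\rho^2)$ appears in the reverse small-set bound of Mossel et al. [18], which we use in (4). Refined bounds for a single rectangle are given in [19, 20]. We need to control all four cells at once, over every choice of marginals.

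## 4 Examples

### 4.1 Synthetic outliers with a shared drift

Let $s=(s_1,X)$ and $q=(q_1,Y)$. The bits $s_1,q_1$ both equal $1$ on anomalies and are otherwise independent Bernoulli variables of mean $\alpha^{3/4}$. The drift $(X,Y)$ is a standard Gaussian pair with correlation $\rho>0$, independent of the bits and the label. The pair $(s_1,q_1)$ has recall $1$ and $D=\alpha^{3/2}$.

Later applications replace $\hat F_\beta$ by covariance, correlation, or a weighted harmonic mean of the two, because these train more reliably [2, 3]. That substitution costs robustness.

**Proposition 4.1.** *In this example, consider any admissible categorical pair whose covariance or correlation is at least that of $(\mathbf 1\{X>0\},\mathbf 1\{Y>0\})$. Its precision is at most $\pi\alpha^{1/4}/\rho$.*

Together with Theorem 2.3, this gives the following comparison as $\alpha\to0$.

| Objective | Behavior of optimal models |
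|---|---|
| Covariance, correlation, or their harmonic mean (categorical models) | Fail once $\rho\gg\alpha^{1/4}$ |
| $\hat F_1$ | Transition at $\rho\sim\log 2/\log(1/\alpha)$ |
| $\hat F_\beta$ with $\alpha\beta^2=\alpha^\zeta$ and $1<\zeta<3/2$ | Transition at $\rho=\zeta-1$ |

### 4.2 Splitting a single time series

Humble et al. suggest obtaining two inputs by splitting one measurement. Suppose normal data follow a stationary Ornstein–Uhlenbeck process with correlation time $\tau$, and let $s$ and $q$ be closed time windows separated by a gap $t$. By the Markov property, $N\in\mathcal H_\rho$ with $\rho=e^{-t/\tau}$. For fixed $\beta$, and anomalies detectable as in Theorem 2.3(a), the critical gap is
$$t_{\rm crit}=\tau\big(\log\log(1/\alpha)-\log\log(1+\beta^{-2})+o(1)\big).$$
Any gap exceeding this by a fixed positive multiple of $\tau$ also suffices for stationary reversible finite Markov chains satisfying the log-Sobolev inequality $\mathrm{Ent}(\phi^2)\le2\tau\,\mathcal E(\phi,\phi)$. That inequality implies (1) and (2) with $\rho=e^{-t/\tau}$, by [21] and [22, Theorem 1.10].

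### 4.3 Limitations

Our results concern global optima and do not show that gradient descent finds them. The thresholds are asymptotic and may be approached slowly, and we do not treat the boundary cases. Choosing $\zeta$ requires some knowledge of $\rho$ or $\gamma$. Optimality is in the worst case over tasks, so other methods may do better on a particular task.

Some control of tail dependence is necessary. A bound of $\sqrt{3\alpha}$ on the maximal correlation of $N$ does not permit recovery by any method, even when an error-free reference pair exists (Remark A.4).

## 5 Conclusion

When anomalies are rare, $\beta$ determines how much correlation CoAD tolerates between its inputs. A fixed $\beta$ allows correlation of order $1/\log(1/\alpha)$, with an abrupt loss of precision beyond it. A polynomially small $\beta$ allows constant correlation without sacrificing recall. With that choice, the original objective attains the best exponents available to any unsupervised method.

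## Appendix

### A.1 CoAD Objective (Proofs)

**Lemma A.1.** *Let $M\in\mathcal H_\rho$ be a table with marginals at most $3/4$ and $u=M_{11}>0$. Put $U=\log(1/u)$ and $\eta=\rho\sqrt U/(1-\rho)$. Then*
$$-\log\min(M_{10},M_{01})\le\frac U{1-\rho^2}+\log4+5\eta,\qquad -\log D(M)\le\theta(\rho)U+13\eta.$$

*Proof.* For $\rho=0$ both claims follow from independence. Let $\rho>0$ and put $k=\rho^2/(1-\rho^2)$, so that $\theta=1+\max(\rho,k)$. By symmetry, assume $a\le b$. Let $A,B,\bar A,\bar B$ be the negative logarithms of $a,b,1-a,1-b$. Then
$$\log(4/3)\le B\le A\le U,\qquad 0<\bar A,\bar B\le\log4.$$

Applying (1) to indicators with $p=r=1+\rho$ gives
$$A+B\le(1+\rho)U.\tag{3}$$
Next, following [18], apply (2) to $\mathbf 1\{s=1\}$ and $\mathbf 1\{q=0\}$ with
$$\frac1p=\frac{1+\rho t}{1-\rho^2},\qquad\frac1r=\frac{1+\rho/t}{1-\rho^2},\qquad t=\sqrt{\bar B/A}.$$
These satisfy $(1-p)(1-r)=\rho^2$, so
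$$-\log M_{10}\le\frac{A+\bar B+2\rho\sqrt{A\bar B}}{1-\rho^2}\le(1+k)A+\bar B+5\eta.\tag{4}$$
The last step uses $\bar B\le2.6\sqrt U$ and $2\sqrt{\bar B}\le2.4$. Likewise, $-\log M_{01}\le(1+k)B+\bar A+5\eta$. This proves the first claim.

Put $z=\rho\sqrt U$. Adding the two bounds and using (3) gives
$$-\log D(M)\le\frac U{1-\rho}+10\eta=(1+\rho)U+(10+z)\eta.$$
This proves the second claim when $z\le3$.

Now suppose $z>3$, so that $\eta>3/(1-\rho)$ and $\eta\ge z$. By (3),
$$u/b\le b^{(1-\rho)/(1+\rho)}\le(3/4)^{(1-\rho)/2}\le1-(1-\rho)/8.$$
Hence $M_{01}\ge b(1-\rho)/8\ge be^{-\eta}$. Write $w=M_{10}/a=e^{-W}$. Since $D(M)\ge M_{10}M_{01}$,
$$-\log D(M)\le A+B+W+\eta.\tag{5}$$

If $W\le z$, then (3) bounds the right side by $(1+\rho)U+2\eta$. If $B\le z$, then (4) and $\bar B\le\eta$ bound it by $(1+k)U+8\eta$.

It remains to treat $W,B>z$. Put $S=W+B$ and apply (2) with
$$\phi=\mathbf 1\{s=1\},\qquad\psi=\mathbf 1\{q=0\}+w\,\mathbf 1\{q=1\},\qquad p=1-\frac{\rho^2W}S,\qquad r=-\frac BW.$$
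Again $(1-p)(1-r)=\rho^2$. We have $M(\phi\psi)\le2aw$. Also $w^r=1/b$, so $M\psi^r\le2$ and $\|\psi\|_r\ge2^{-W/B}$. Therefore
$$2aw\ge a^{1/p}\,2^{-W/B}.$$
Taking logarithms and using $1/p-1\le kW/S$ gives $W\le kUW/S+(S/B)\log2$. Multiplying by $S/W$,
$$S\le kU+S\Big(\frac1W+\frac1B\Big)\log2\le kU+\frac{2\log2}{z}\,S.$$
Since $2\log2/z<1/2$, we get $S\le kU(1+3/z)\le kU+3\eta$. So (5) is at most $(1+k)U+4\eta$. ∎

**Lemma A.2.** *Let $(X,Y)$ be a standard Gaussian pair with correlation $\rho\le\rho_0<1$. In each table below, choose $x$ so that $M_{11}=u$, and let $u\to0$.*

*(i) For $(\mathbf 1\{X>x\},\mathbf 1\{Y>x\})$, uniformly in $\rho\ge0$,*
$$a=b=u^{(1+\rho)/2+o(1)},\qquad D(M)\le(1+o(1))a^2\le(1+o(1))\,u^{1+(1-o(1))\rho}.$$

*(ii) For $(\mathbf 1\{X>x\},\mathbf 1\{Y>1\})$, uniformly in $\rho$ bounded away from $0$,*
$$D(M)\le M_{10}\le u^{1/(1-\rho^2)-o(1)}.$$

*Proof.* Let $\sigma^2=1-\rho^2$. In (i), shifting both variables by $x$ gives
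$$u=\frac{e^{-x^2/(1+\rho)}}{2\pi\sigma}\iint_{y_1,y_2>0}\exp\Big(-\frac{x(y_1+y_2)}{1+\rho}-\frac{y_1^2+y_2^2-2\rho y_1y_2}{2\sigma^2}\Big)\,dy_1\,dy_2.$$
After rescaling by $1/x$, dominated convergence shows that the integral is $(1+o(1))(1+\rho)^2/x^2$, uniformly in $\rho$. Thus $x^2/(1+\rho)\sim\log(1/u)$. Since $a^2\sim e^{-x^2}/(2\pi x^2)$, we obtain $a^2/u\le(1+o(1))e^{-\rho x^2/(1+\rho)}$. The claims follow.

In (ii), conditioning on $X$ gives $M_{10}\le a\exp(-(\rho x-1)^2/(2\sigma^2))$ once $\rho x\ge1$. So $a\sim u$ and $x^2/2\sim\log(1/u)$, which gives the bound on $M_{10}$. Finally, $a\le b<1/6$ implies $D(M)\le M_{10}$. ∎

**Proof of Theorem 2.2.** Under $N$, round $f$ and $g$ to bits using independent randomness. The resulting table $M$ lies in $\mathcal H_\rho$, has $M_{11}=u$, and has marginals at most $1/(2(1-\alpha))\le3/4$. We have
$$P(f\bar g)\ge(1-\alpha)M_{10},\qquad(1-\alpha)N\bar f\ge P\bar f-\alpha\ge(1-2\alpha)P\bar f,$$
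and the same with $f$ and $g$ exchanged. Hence $D\ge(1-2\alpha)^2D(M)$, and Lemma A.1 applies. Sharpness follows from Lemma A.2 with $Q=N$. ∎

### A.2 Properties of CoAD (Proofs)

Throughout, $v=u/\alpha$, so that $(1-\alpha)\alpha v\le J\le\alpha(R+v)$.

**Proof of Theorem 2.3.** Put $\lambda=(\theta(\rho)-1)\log(1/\alpha)$. Since $\rho\le\theta(\rho)-1$ and $\rho\le\rho_0$, Theorem 2.2 gives, for each fixed $\delta>0$ and uniformly over admissible pairs with $v\ge\delta$,
$$D/\alpha\ge(1-o(1))\,v\,e^{-(1+o(1))\lambda}.\tag{6}$$

(a) The assumed pair has $\Lambda\le(1+o(1))c/(\alpha+c)$. A near-optimal pair satisfies the same bound. Rearranging it and using $\beta\le\beta_0$,
$$1-R+(1+\beta^{-2})D/\alpha\le(1+o(1))v+o(1).\tag{7}$$
For some $\kappa>0$, eventually $\lambda\le(1-2\kappa)\log(1+\beta^{-2})$. If $v\ge\delta$, then (6) gives
$$(1+\beta^{-2})D/\alpha\ge(1-o(1))(1+\beta_0^{-2})^\kappa v,$$
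which contradicts (7) for small $\alpha$. Thus $v\to0$, and (7) gives $R\to1$. The precision is at least $R/(R+v)\to1$.

(b) Fix $m\ge1$ and take a pair from Lemma A.2 with $u=m\alpha$. If $\rho\le\rho_\star$, use (i). There $a\gg\alpha$, so $\mu_s,\mu_q\sim a$ and $D\le(1+o(1))a^2$ whatever $Q$ is. If $\rho>\rho_\star$, use (ii), whose table is the same under $P$ and $N$. Either pair is eventually admissible and has $J\ge(1-\alpha)m\alpha$. Hence
$$\inf\Lambda\le(1+o(1))\big(e^{-(1-o(1))\lambda}+\beta^2/m\big).\tag{8}$$

We claim that $v\to\infty$ for near-optimal pairs. Otherwise, pass to a subsequence on which $v\to v_\infty<\infty$, $\beta\to\beta_\infty$ and $\lambda\to\lambda_\infty\le\infty$.

If $\lambda_\infty=\infty$, then $\liminf T>1$ implies $e^{-(1-o(1))\lambda}=o(\beta^2)$. As $m$ is arbitrary, (8) gives $\inf\Lambda=o(\beta^2)$. But the near-optimal pair has $\Lambda\ge\beta^2/(1+v+\beta_0^2)$, a contradiction.

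If $\lambda_\infty<\infty$, then $\liminf T>1$ implies $\beta_\infty>0$ and $e^{-\lambda_\infty}<\beta_\infty^2/(1+\beta_\infty^2)$. By (8), $\limsup(\inf\Lambda)\le e^{-\lambda_\infty}$. By (6), or just $D\ge0$ when $v_\infty=0$, the near-optimal pair has
$$\liminf\Lambda\ge\frac{v_\infty e^{-\lambda_\infty}+\beta_\infty^2}{v_\infty+1+\beta_\infty^2}>e^{-\lambda_\infty},$$
again a contradiction.

So $v\to\infty$, and the precision is at most $1/((1-\alpha)v)\to0$. ∎

**Proof of Theorem 2.5.** A subscript $n$ denotes an empirical quantity. We use the relative deviation inequalities of Vapnik and Chervonenkis [23, Theorem 5.1]. For a class of events with growth function $\Pi$, with probability at least $1-\alpha$, every event $E$ in the class satisfies
$$|P_nE-PE|\le\sqrt{t\max(PE,P_nE)},\qquad t=\frac4n\log\frac{8\Pi(2n)}\alpha.$$
For the cells $\{f=i,g=j\}$, Sauer's lemma gives $\Pi(2n)\le4(2en/d)^{2d}$, so $t\le\alpha^{\xi-o(1)}$. Fix $\xi'\in(\nu,\xi)$. Then, uniformly over all cells,
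$$|P_nE-PE|\le o(1)\,(PE+\alpha^{\xi'}).\tag{9}$$

We work on this event. Since $\xi'>1$, the reference pair is empirically admissible and has $J_n\ge(1-o(1))\alpha$. Its two disagreement cells are disjoint, so
$$\mathbb E\big[P_n(f\bar g)P_n(\bar fg)\big]=(1-1/n)P(f\bar g)P(\bar fg)\le\alpha^\gamma.$$
As $c=\alpha^\zeta$ and $\zeta<\gamma$, Markov's inequality shows that the reference pair has $D_n=o(c)$ with probability tending to $1$. It then has $\Lambda_n\le(1+o(1))c/\alpha$, and so does the empirical maximizer. By (9) and $c=o(\alpha)$, the maximizer satisfies
$$1+D_n/c\le(1+o(1))(R+v)+o(1).\tag{10}$$

Suppose the maximizer has $v\ge\delta$ for a fixed $\delta>0$. By (9), its table $M$ under $N$ has marginals at most $3/4$. Choose $\epsilon$ with $\nu+\epsilon<\xi'$ and $\theta+\epsilon<\zeta$. By (E1), both disagreement cells have $P$-probability at least $\alpha^{\xi'}$ for small $\alpha$. Thus (9) gives
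$$D_n\ge(1-o(1))M_{10}M_{01}\ge D(M)/17.$$
Applying (E1) again, for small $\alpha$,
$$D_n/c\ge\frac{C_\epsilon}{17}\,\delta^{\theta+\epsilon-1}\alpha^{\theta+\epsilon-\zeta}\,v\ge2v.$$
This contradicts (10). Hence $v\to0$ in probability. Then (10) gives $R\to1$, and the precision is at least $R/(R+v)$. ∎

**Lemma A.3.** *Let $V$ be a table with $V_{00}>0$ and $V_{11}>D(V)$. Then*
$$V=(1-\alpha)\,\mathrm{Ber}(a_0)\otimes\mathrm{Ber}(b_0)+\alpha\,\delta_{(1,1)},\qquad\alpha=\frac{V_{11}-D(V)}{1-D(V)},$$
*for some $a_0,b_0$ with $a_0b_0=D(V)$.*

*Proof.* Take $a_0=V_{10}/(V_{00}+V_{10})$ and $b_0=V_{01}/(V_{00}+V_{01})$. Their product is $D(V)$. On the cells $00,10,01$, the proposed mixture has masses in the ratio $V_{00}:V_{10}:V_{01}$. Their total is $(1-\alpha)(1-D(V))=1-V_{11}$. ∎

**Proof of Theorem 2.6.** We first choose a decoy table $M\in\mathcal N$ and a signal table $V$. Write $u=M_{11}$, which tends to $0$.

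- In case (a), fix $\gamma'\in(\gamma,\theta)$ and take $M$ from (E2) with $D(M)\le u^{\gamma'}$. Set $V=M$ and $\Delta=0$.
- In case (b), fix $\xi'\in(\xi,\nu)$ and take $M$ from (E2) with a disagreement cell of mass $\Delta\le u^{\xi'}$. Obtain $V$ by moving that mass to the cell $00$, so that $D(V)=0$.

In both cases, Lemma A.3 writes $V=(1-\alpha)V_0+\alpha\delta_{(1,1)}$ with $V_0$ a product law, $\alpha\sim u$, and eventually $D(V)\le\alpha^\gamma$. Also $\Delta=o(\alpha)$ and, since $M_{00}\ge1/3$,
$$\mathrm{TV}(V,M)=\Delta,\qquad\chi^2(V\|M)=\Delta+\Delta^2/M_{00}\le2\Delta.$$
For $\mathcal H_\rho$, the tables of Lemma A.2 vary continuously with $x$, so every small $\alpha$ occurs.

*The tasks.* Let $K=2^d$ and $s,q\in\{0,1\}^K$. Each model class consists of the $K$ coordinate projections and has VC dimension at most $d$. In task $j$, the coordinate pairs are independent given the label. Pair $j$ has law $V_0$ on normal examples and equals $(1,1)$ on anomalies. Every other pair has law $M$ under both labels.

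The normal law lies in $\mathcal N$ because $\mathcal N$ is closed. The reference pair $(s_j,q_j)$ has marginals at most $1/3$ and recall $1$. Its false-positive rate and its estimate $D$ both equal $D(V)\le\alpha^\gamma$. So this is a $(\gamma,d)$-task, and the reference pair has $F_1\to1$.

*No classifier solves many tasks.* Let $P_j$ and $Q_j$ be the data and anomaly laws of task $j$. Put $P_0=M^{\otimes K}$ and $E_j=\{s_j=q_j=1\}$. For $h(s,q)\in[0,1]$, define
$$m=P_0h,\qquad\sigma_j=\mathrm{Cov}_{P_0}(h,\mathbf 1_{E_j}),\qquad w_j(h)=\frac{2|\sigma_j|}{m+\alpha}.$$
Under $P_0$ the events $E_j$ are independent, each with probability $u$. Bessel's inequality gives $\sum_j\sigma_j^2\le um$, so
$$\sum_jw_j(h)^2\le\frac{4um}{(m+\alpha)^2}\le\frac u\alpha.\tag{11}$$
Since $Q_j$ is supported on $E_j$, we have $\alpha Q_jh\le P_j(h\mathbf 1_{E_j})\le mu+|\sigma_j|+\Delta$. Uniformly in $h$ and $j$, the $F_1$ score on task $j$ is therefore
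$$\frac{2\alpha Q_jh}{P_jh+\alpha}\le\frac{2(mu+|\sigma_j|+\Delta)}{m+\alpha-\Delta}\le(1+o(1))w_j(h)+o(1).\tag{12}$$

*The data do not reveal the task.* Let $\hat h$ be the learner's output, and let $\mathbb E_j$ denote expectation with data from $P_j$. The likelihood ratio of $P_j^{\otimes n}$ to $P_0^{\otimes n}$ has second moment $(1+\chi^2(V\|M))^n\le e^{2n\Delta}$. By Cauchy–Schwarz and (11),
$$\frac1K\sum_j\mathbb E_jw_j(\hat h)\le\frac{e^{n\Delta}}K\sum_j\sqrt{\mathbb E_0w_j(\hat h)^2}\le e^{n\Delta}\sqrt{\frac u{\alpha K}}.$$
In case (a), every $P_j$ equals $P_0$, so the exponential factor is $1$ even if the learner knows $P$. In case (b), $n\Delta=o(d)$. By (12), the expected $F_1$, averaged over the tasks, is at most $2^{-d/3}+o(1)$. Some task does no better than this average. ∎

**Remark A.4.** Run the same construction with
$$M=V=(1-\alpha)\,\mathrm{Ber}(0)\otimes\mathrm{Ber}(1/4)+\alpha\,\delta_{(1,1)}.$$
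The reference pair makes no errors and has $D=0$. The correlation of this table is at most $\sqrt{3\alpha}$. The maximal correlation of a concatenation of independent pairs is the largest of their maximal correlations [24]. Hence every normal law in the construction has maximal correlation at most $\sqrt{3\alpha}$, while the bound $2^{-d/3}+o(1)$ still holds.

### A.3 Examples (Proofs)

**Proof of Proposition 4.1.** By Sheppard's formula, the pair $(\mathbf 1\{X>0\},\mathbf 1\{Y>0\})$ has covariance $\arcsin(\rho)/(2\pi)$ and correlation $2\arcsin(\rho)/\pi\ge2\rho/\pi$. All categorical models have variance at most $1/4$, so matching this covariance also means matching this correlation.

An admissible categorical pair has variances at least $\mu_s/2$ and $\mu_q/2$. Under either hypothesis, therefore,
$$J\ge\mathrm{Cov}(f,g)\ge(\rho/\pi)\sqrt{\mu_s\mu_q}.$$
Given $s_1=1$, the input $s$ has the same law as under $Q$. Hence $\mu_s\ge\alpha^{3/4}Qf$, and likewise $\mu_q\ge\alpha^{3/4}Qg$. It follows that
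$$\alpha R\le\alpha\sqrt{Qf\cdot Qg}\le\alpha^{1/4}\sqrt{\mu_s\mu_q}.$$
Dividing the two bounds gives $\alpha R/J\le\pi\alpha^{1/4}/\rho$. ∎
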